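# The exact exponent in McDiarmid's inequality when differences are bounded with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutin (2002) extended McDiarmid's inequality to functions of $m$ independent variables whose one-coordinate differences never exceed $b$, and exceed $\lambda/m$ with probability at most $e^{-Km}$. His tail bounds decay exponentially in $m$, for deviations in a restricted range.

We find the best possible exponent, for every deviation and every value of the parameters. It is the same under both of Kutin's hypotheses, and convex functions of a binomial variable attain it. The result follows from a finite-$m$ inequality that uses the whole distribution of the differences and has an exact leading term. We also show that the weaker hypothesis already gives McDiarmid's constant $2$, in place of Kutin's $1/40$.

## 1 Introduction

How unlikely is a large deviation of a function that is usually insensitive to each of its arguments? If "usually" is replaced by "always," the standard answer is McDiarmid's inequality.

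Throughout, $(\Omega,P)$ is a product of probability spaces $(\Omega_k,P_k)$, $1\le k\le m$, and $X$ is a real random variable on $\Omega$. Its mean, when it exists, is $\mu$. We write $\omega^{k,\upsilon}$ for $\omega$ with its $k$th coordinate replaced by $\upsilon$, and we regard
$$\Delta_k(\omega,\upsilon)=|X(\omega)-X(\omega^{k,\upsilon})|$$
as a random variable on $\Omega\times\Omega_k$.

**Theorem 1.1 (McDiarmid [13])** *If $\Delta_k\le\lambda/m$ everywhere for all $k$, then $\Pr(X-\mu\ge\tau)\le\exp(-2\tau^2m/\lambda^2)$ for all $\tau>0$.*

Motivated by algorithmic stability, Kutin relaxed the hypothesis in two ways.

**Definition 1.2 (Kutin [10])** Suppose that $\Delta_k\le b$ everywhere for all $k$.

- $X$ is *weakly difference-bounded by* $(b,c,\delta)$ if $\Pr(\Delta_k>c)\le\delta$ for each $k$.
- $X$ is *strongly difference-bounded by* $(b,c,\delta)$ if, for all $\omega$ outside a set of probability at most $\delta$, we have $\Delta_k(\omega,\upsilon)\le c$ for all $k$ and $\upsilon$.

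The strong condition implies the weak one.

**Theorem 1.3 (Kutin [10, Theorems 1.9 and 1.10])** *Let $m$ be sufficiently large. If $X$ is strongly difference-bounded by $(b,\lambda/m,e^{-Km})$ and $0<\tau\le2\lambda\sqrt K$, then*
$$\Pr(|X-\mu|\ge\tau)\le4\exp\left(-\frac{\tau^2m}{8\lambda^2}\right).$$
*Under the weak condition the same holds with $40$ in place of $8$, for $0<\tau\le\min\{15\lambda/2,\,4\lambda\sqrt K,\,\lambda^2K/b\}$.*

For the strong condition, Warnke's typical bounded differences inequality [20] raises the exponent to $\min\{K,\tau^2/(2\lambda^2)\}$. For two-valued coordinates it gives $\min\{K,2\tau^2/\lambda^2\}$. Combes [6] recovers McDiarmid's constant without using $b$, but his argument needs a Lipschitz bound between all pairs of good points. Rakhlin, Mukherjee and Poggio [17] use moment inequalities to allow larger failure probabilities. Other extensions [9, 12, 4] treat unbounded differences by controlling their tails conditionally on other coordinates.

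Our main result gives the true exponent under both of Kutin's conditions.

**Note 1.4** For $0<p<1$, $0\le q\le1$ and $R\ge0$, let
$$\operatorname{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad q_p(R)=\max\{q\in[p,1]:\operatorname{kl}(q,p)\le R\}.$$
For $x>0$, let $I(x)=\inf\{\operatorname{kl}(p+x,p):0<p\le1-x\}$. This is Vajda's sharp form of Pinsker's bound [19]. It satisfies $I(x)\ge2x^2$, and $I(x)\sim2x^2$ as $x\to0$. We write $R\wedge K=\min\{R,K\}$, and use the conventions $\inf\emptyset=\infty$ and $\infty\cdot0=0$.

**Theorem 1.5** *Fix $\lambda,K,\tau>0$. Let $b=b_m\ge\lambda/m$ be a bounded sequence with $mb\to\beta\in[\lambda,\infty]$. Let $\pi_m$ be the supremum of $\Pr(|X-\mu|\ge\tau)$ over all products of $m$ probability spaces and all $X$ weakly difference-bounded by $(b,\lambda/m,e^{-Km})$. Then*
$$\lim_{m\to\infty}-\frac1m\ln\pi_m=\mathcal E(\tau):=\inf\{R>0:\tau^*(R)>\tau\},$$
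*where*
$$\tau^*(R)=\sup_{0<p<1}\Big[\lambda\big(q_p(R\wedge K)-p\big)+\beta\big(q_p(R)-q_p(R\wedge K)\big)\Big].\tag{1}$$
*The limit is the same for strongly difference-bounded $X$. If $\beta=\infty$, and in particular if $b$ is a positive constant, then*
$$\mathcal E(\tau)=\min\{K,\ I(\tau/\lambda)\}.$$

We deduce this from an inequality valid for every $m$. Kutin [10, Question 6.1] asked for a version of his theorems that uses more of the law of $\Delta_k$ than the two thresholds $b$ and $c$. We use all of its quantiles.

**Definition 1.6** Let $C:[0,\infty)\to[0,\infty)$ be nondecreasing. We call $C$ a *difference profile* for $X$ if $\Pr(\Delta_k>C(s))\le e^{-s}$ for all $k$ and all $s\ge0$. We set
$$T_p(L)=m\int_p^{q_p(L/m)}C\big(m\operatorname{kl}(q,p)\big)\,dq,\qquad T(L)=\sup_{0<p<1}T_p(L).$$

**Theorem 1.7** *Let $m\ge1$ and $L\ge1$, and put $\ell=\ln\big(2m(L+3)^3\big)$.*

1. *If $X$ has difference profile $C$ and median $M$, then*
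$$\Pr\Big(X-M>T(L)+8\,C(L+3\ell)\sqrt{m\ell}\Big)\le e^{-L}.$$
2. *For every $C$ there is an $X$ with difference profile $C$ and a median $M$ such that*
$$\Pr\Big(X-M\ge T(L)-3\,C(L)\sqrt{m\ell}\Big)\ge e^{-L}.$$
*This $X$ is a convex function of the sum of $m$ independent, identically distributed bits.*

The error terms in Theorem 1.7 hide deviations as small as $c\sqrt m$. A separate argument covers those.

**Theorem 1.8** *If $X$ is weakly difference-bounded by $(b,c,\delta)$ with $c>0$, then for all $m$ and all $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le4\exp\left(-\frac{2\tau^2}{mc^2}\right)+\frac{8mb\delta}{c}.$$

**Remark 1.9** The general bounds of [10, 20, 6] contain an additive term of at least $\delta$, so they cannot give an exponent above $K$. When $\beta<\infty$, the true exponent does pass $K$. Indeed, Lemma 2.1 shows that for $\tau\ge\lambda\sqrt{K/2}$,
$$\mathcal E(\tau)\ge\left(\sqrt K+\frac{\sqrt2\,\tau-\lambda\sqrt K}{\beta}\right)^2.$$

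**Remark 1.10** The proof of Lemma 2.1 also gives the simpler estimate
$$T(L)\le\sqrt{\frac m8}\int_0^L\frac{C(s)}{\sqrt s}\,ds.$$
Taking $p=1/2$ shows that it is asymptotically an equality when $L/m\to0$. When $L$ is proportional to $m$, biased bits are needed to get the exact answer.

For uniformly bounded differences, Bentkus [3] and Rio [18] have sharpened Theorem 1.1, and Rio discusses the connection with Vajda's function. For powers of a fixed space, variational formulas for concentration and isoperimetric exponents are due to Alon, Boppana and Spencer [2], Ahlswede and Zhang [1], and Yu [21]. These results concern sets and Lipschitz functions, with no exceptional differences.

Our proof starts from Marton's coordinate-by-coordinate coupling [11] of $P$ with $P(\cdot\mid A)$. We extend this coupling to a path, and control the likelihood ratio at every step of the path. A step can meet a rare, large difference only when that ratio is large.

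Section 2 collects the tools. In Section 3 we construct the extremal examples. In Section 4 we prove the upper bound in Theorem 1.7, and then Theorem 1.5. Section 5 proves Theorem 1.8, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Standard inequalities

We use the following known facts.

- *Hoeffding's lemma* [5]. A centered variable $Y$ with values in an interval of length $c$ satisfies $\mathbf E e^{hY}\le e^{h^2c^2/8}$ for all real $h$.
- *The Hoeffding–Azuma inequality* [14]. Suppose that each of $m$ martingale differences lies, given the past, in an interval of length $c$. Then their sum exceeds $c\sqrt{m\ell/2}$ with probability at most $e^{-\ell}$.
- *The Efron–Stein inequality* [5]. We have $\operatorname{Var}X\le\frac12\sum_k\mathbf E\Delta_k^2$. Also, every median is within $\sqrt{\operatorname{Var}X}$ of the mean.
- *Binomial estimates* [7, 8]. If $N$ is binomial with parameters $m$ and $p$, then $\Pr(N\le\lceil mp\rceil)\ge1/2$. For integers $mp\le n\le m$,
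$$\frac{e^{-m\operatorname{kl}(n/m,p)}}{m+1}\le\Pr(N\ge n)\le e^{-m\operatorname{kl}(n/m,p)}.\tag{2}$$
- *Prékopa's theorem* [16]. The convolution of two integrable log-concave functions is log-concave.

### 2.2 Tilting a bit

Let $\sigma(z)=e^z/(1+e^z)$. Then $0<\sigma'\le1/4$, and $\sigma'$ is log-concave because $(\ln\sigma')''=-2\sigma'$.

Call $(p,r)$ *admissible* if $0<p<1$ and $p\le r\le1$. For such a pair write $p=\sigma(z)$ and $r=\sigma(z+t)$, with $t\in[0,\infty]$. The derivative of $\operatorname{kl}(r,p)$ in $r$ is $t$. Hence
$$r-p=\int_0^t\sigma'(z+u)\,du,\qquad\operatorname{kl}(r,p)=\int_0^tu\,\sigma'(z+u)\,du\le\frac{t^2}8.\tag{3}$$

**Lemma 2.1** *If $0\le R'\le R$, then*
$$q_p(R)-q_p(R')\le\frac{\sqrt R-\sqrt{R'}}{\sqrt2}\le\sqrt{\frac{R-R'}2}.$$

**Proof:** By (3), the derivative of $\sqrt{\operatorname{kl}(r,p)}$ in $r\in(p,1)$ is $t/(2\sqrt{\operatorname{kl}(r,p)})\ge\sqrt2$. If $q_p(R')=1$ there is nothing to prove. Otherwise $\operatorname{kl}(q_p(R'),p)=R'$, and we integrate from $q_p(R')$ to $q_p(R)$. ■

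For an admissible pair and $\theta\in[0,\infty]$, define
$$q(\theta)=\min\{r,\sigma(z+\theta)\}.$$
This function increases from $p$ to $r$, with slope at most $1/4$. Put $g_{p,r}(0)=r-p$. For $0<\theta<\infty$, put
$$g_{p,r}(\theta)=r-q(\theta)+\frac{\operatorname{kl}(q(\theta),p)}\theta=\int_0^t\min\{1,u/\theta\}\,\sigma'(z+u)\,du.\tag{4}$$
The integral formula also holds at $\theta=0$, if the minimum is read as $1$.

Bounding the minimum by $u/\theta$ on an initial segment, and by $1$ afterwards, gives
$$g_{p,r}(\theta)\le r-q+\frac{\operatorname{kl}(q,p)}\theta\qquad\text{for all }q\in[p,r],\ \theta>0.\tag{5}$$

The next lemma is the reason that a single bias $p$ appears in our theorems. It shows that nothing is gained by giving different coordinates different biases.

**Lemma 2.2** *Let $R>0$. Let $(p_k,r_k)$, $1\le k\le m$, be admissible pairs with $\sum_k\operatorname{kl}(r_k,p_k)\le mR$, and put $G=\sum_kg_{p_k,r_k}$. Let $(w_i,\vartheta_i,s_i)$ be finitely many triples of nonnegative reals with $s_i\le mR$. Assume that $s_i=0$ whenever $\vartheta_i=0$, and read $0/0$ as $0$. Then*
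$$\sum_iw_i\left(G(\vartheta_i)-\frac{s_i}{\vartheta_i}\right)\le m\sup_{0<p<1}\sum_iw_i\big(q_p(R)-q_p(s_i/m)\big).$$

**Proof:** The function $W(u)=\sum_iw_i\min\{1,u/\vartheta_i\}$ is bounded and concave on $[0,\infty)$. By adding a triple $(\epsilon,0,0)$ and letting $\epsilon\to0$ at the end, we may assume that $W(0)>0$. Define
$$V(z,t)=\int_0^tW(u)\sigma'(z+u)\,du,\qquad H(z,t)=\int_0^tu\,\sigma'(z+u)\,du,$$
and let $V^*=\sup\{V(z,t):H(z,t)\le R\}$. Let $(z_k,t_k)$ correspond to $(p_k,r_k)$. We first show that
$$\bar V:=\frac1m\sum_kV(z_k,t_k)\le V^*.\tag{6}$$

The ratio $W(u)/u$ decreases strictly and continuously from $\infty$ to $0$. So for each $\eta>0$ there is a unique $t_\eta$ with $W(t_\eta)=\eta t_\eta$. It is continuous in $\eta$, and tends to $0$ as $\eta\to\infty$. For all $z$ and $t$,
$$V(z,t)-\eta H(z,t)\le F_\eta(z):=\int_0^\infty(W(u)-\eta u)_+\,\sigma'(z+u)\,du,$$
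with equality at $t=t_\eta$.

The function $F_\eta$ is positive, and tends to $0$ as $|z|\to\infty$, locally uniformly in $\eta$. By Prékopa's theorem it is log-concave, so its maximizers form an interval. It is also real-analytic, because $\sigma'$ is analytic in a strip and the other factor is bounded with compact support. Therefore the interval is a single point $z_\eta$. Since $F_\eta(z)$ is jointly continuous, uniqueness and the uniform decay imply that $z_\eta$ is continuous in $\eta$.

Thus $R_\eta=H(z_\eta,t_\eta)$ is continuous in $\eta$, and $R_\eta\le t_\eta^2/8\to0$ as $\eta\to\infty$. For every $\eta$,
$$\bar V\le F_\eta(z_\eta)+\eta R=V(z_\eta,t_\eta)+\eta(R-R_\eta).$$
If $R_\eta=R$ for some $\eta$, this proves (6). Otherwise, continuity forces $R_\eta<R$ for all $\eta$. Then $\bar V\le V^*+\eta R$ for all $\eta$, and (6) follows on letting $\eta\to0$.

Now let $H(z,t)\le R$, and let $(p,r)$ be the corresponding pair, so that $r\le q_p(R)$. Inequality (5) with $q=\min\{r,q_p(s_i/m)\}$ gives
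$$g_{p,r}(\vartheta_i)-\frac{s_i}{m\vartheta_i}\le q_p(R)-q_p(s_i/m).$$
This also holds when $\vartheta_i=0$. By (4), $V(z,t)=\sum_iw_ig_{p,r}(\vartheta_i)$ and $m\bar V=\sum_iw_iG(\vartheta_i)$. To finish, sum the last display with weights $w_i$, take the supremum over $(z,t)$, and apply (6). ■

### 2.3 Splitting a density into bits

Every centered law on the line is a mixture of centered laws on at most two points, a fact familiar from the Skorokhod embedding. We need an explicit version for densities.

**Lemma 2.3** *Let $\rho$ be a bounded probability density with respect to a probability measure $Q$, and let $d=\int(\rho-1)_+\,dQ$. There is a random pair of points $(x,y)$, and an admissible pair $(p,r)$ determined by it, such that*
$$r=p\rho(x),\qquad1-r=(1-p)\rho(y),\qquad\mathbf E(r-p)=d.$$
*Moreover, for all measurable $\phi,\psi\ge0$,*
$$\mathbf E\big[p\phi(x)+(1-p)\phi(y)\big]=\int\phi\,dQ,\tag{7}$$
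$$d\cdot\mathbf E\big[1_{\{r>p\}}\,p\,\psi(x,y)\big]\le\iint\psi\,dQ\,dQ.\tag{8}$$

**Proof:** The law of $(x,y)$ is a sum of two parts. In the first part, $x=y$ is distributed according to the restriction of $Q$ to $\{\rho=1\}$, and $p=r=1/2$. The second part, which is absent if $d=0$, is the measure
$$\frac{\rho(x)-\rho(y)}d\,1_{\{\rho(x)>1>\rho(y)\}}\,Q(dx)\,Q(dy).$$
On this part we set
$$p=\frac{1-\rho(y)}{\rho(x)-\rho(y)},\qquad r=p\rho(x).$$
In both parts $p\rho(x)+(1-p)\rho(y)=1$, which gives the formula for $1-r$.

Recall that $\int(1-\rho)_+\,dQ=d$. Hence the second part, weighted by $p$, has $x$-marginal equal to $Q$ restricted to $\{\rho>1\}$. Weighted by $1-p$, it has $y$-marginal equal to $Q$ restricted to $\{\rho<1\}$. This proves (7), and the case $\phi=1$ shows that the total mass is $1$.

Since $r-p=p(\rho(x)-1)$, we get $\mathbf E(r-p)=d$. Finally, the second part weighted by $p$ has density at most $1/d$ with respect to $Q\times Q$, which is (8). ■

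## 3 Lower bounds for strongly difference-bounded functions

In this section we prove Part 2 of Theorem 1.7. The examples satisfy the strong condition at every level $s$.

**Theorem 3.1** *Let $C$, $L$ and $\ell$ be as in Theorem 1.7. Give $\{0,1\}^m$ the product measure with bias $p\in(0,1)$, and let $N$ be the number of ones. There is a nondecreasing convex function $F\ge0$ such that $X=F(N)$ has the following properties.*

1. *All differences $\Delta_k$ are at most $C(L)$. For each $s\ge0$, and all $\omega$ outside a set of probability at most $e^{-s}$, every $\Delta_k(\omega,\upsilon)$ is at most $C(s)$.*
2. *Zero is a median of $X$.*
3. *$\Pr\big(X\ge T_p(L)-2C(L)\sqrt{m\ell}\big)\ge e^{-L}$.*

**Proof:** Let $\gamma(u)=0$ for $u\le mp$. For $mp<u\le m$, let
$$\gamma(u)=C\big(\min\{L,\ m\operatorname{kl}(u/m,p)\}\big).$$
The function $\gamma$ is nondecreasing, so $F(n)=\int_{-\infty}^{n-1}\gamma(u)\,du$ is convex.

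Changing one bit changes $X$ by at most $\gamma(N)\le C(L)$. If $\gamma(N)>C(s)$, then $N>mp$ and $m\operatorname{kl}(N/m,p)>s$. By (2), this has probability at most $e^{-s}$, which proves Part 1. Part 2 holds because $X\ge0$, and $X=0$ whenever $N\le\lceil mp\rceil$.

For Part 3, let $L'=(L-\ln(m+1))_+$ and $n=\lfloor mq_p(L'/m)\rfloor$. The integral of $\gamma$ up to $mq_p(L/m)$ equals $T_p(L)$. Since $\ell>4$, Lemma 2.1 gives
$$mq_p(L/m)-(n-1)\le\sqrt{\tfrac12m\ln(m+1)}+2\le2\sqrt{m\ell}.$$
So $F(n)\ge T_p(L)-2C(L)\sqrt{m\ell}$.

If $F(n)=0$, then $X\ge F(n)$ always. Otherwise $n>mp$, which forces $L'>0$. Then (2) gives $\Pr(X\ge F(n))\ge e^{-L'}/(m+1)=e^{-L}$. ■

**Proof of Part 2 of Theorem 1.7:** Apply Theorem 3.1 with a bias $p$ for which $T_p(L)\ge T(L)-C(L)\sqrt{m\ell}$. If $C(L)=0$, any $p$ will do. ■

## 4 Upper bounds for weakly difference-bounded functions

In Sections 4.1–4.3, $X$ has difference profile $C$, the numbers $L$ and $\ell$ are as in Theorem 1.7, and $C^*=C(L+3\ell)$.

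### 4.1 A family of coupled points

Fix an event $A\subseteq\Omega$ with $P(A)\ge e^{-L}$. Let $a_k(\omega_1,\dots,\omega_k)$ be the integral of $1_A$ over the last $m-k$ coordinates, so that $a_0=P(A)$ and $a_m=1_A$.

We generate a point $\omega$ in $m$ rounds. In round $k$, apply Lemma 2.3 to $P_k$ and the density
$$\rho_k(\cdot)=\frac{a_k(\omega_1,\dots,\omega_{k-1},\cdot)}{a_{k-1}(\omega_1,\dots,\omega_{k-1})}.$$
This produces $d_k$, $(x_k,y_k)$ and $(p_k,r_k)$. The explicit formulas in the lemma depend measurably on the earlier rounds.

Next draw an independent uniform variable $U_k\in(0,1)$. Set $\omega_k=x_k$ if $U_k\le r_k$, and $\omega_k=y_k$ otherwise. In both cases $\rho_k(\omega_k)>0$, so the next round is well defined. At the end,
$$\omega\in A,\qquad\prod_k\rho_k(\omega_k)=1/P(A).$$

Let $q_k(\theta)$ be the function $q(\theta)$ of Section 2.2 for the pair $(p_k,r_k)$. Put
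$$D(\theta)=\sum_k\big(r_k-q_k(\theta)\big),\qquad S(\theta)=\sum_k\operatorname{kl}(q_k(\theta),p_k),\qquad G=\sum_kg_{p_k,r_k}.$$
Then $G(0)=D(0)$. For $0<\theta<\infty$, (4) and (5) give
$$D(\theta)+\frac{S(\theta)}\theta=G(\theta)\le\frac{S(\infty)}\theta.\tag{9}$$

Now fix a deterministic *tilt vector* $(\alpha_1,\dots,\alpha_m)\in[0,\infty]^m$, and abbreviate $q_i=q_i(\alpha_i)$. Define
$$(\zeta_i,Z_i)=\begin{cases}\left(x_i,\ \dfrac{p_i}{q_i}\right)&\text{if }U_i\le q_i,\\[2ex]\left(y_i,\ \dfrac{1-p_i}{1-q_i}\right)&\text{otherwise,}\end{cases}\qquad\qquad\Lambda=-\sum_i\ln Z_i.$$
The variable $\Lambda$ plays the role of a log-likelihood ratio for the point $\zeta\in\Omega$.

**Lemma 4.1**

1. *If all $\alpha_i=0$, then $\zeta$ has law $P$. We call this point $\chi$.*
2. *If all $\alpha_i=\infty$, then $\zeta=\omega$ and $\Lambda=\ln(1/P(A))$. Moreover $\mathbf ES(\infty)=\ln(1/P(A))$.*
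3. *For every tilt vector, $\Pr(\Lambda>L+\ell)\le e^{-\ell}$.*
4. *If all $\alpha_i\le\theta<\infty$, then $\Pr\big(\Lambda>S(\theta)+\theta\sqrt{m\ell/2}\big)\le e^{-\ell}$.*
5. *For every tilt vector, every $k$, and every $s\ge0$,*
$$\Pr\Big(p_k<U_k\le q_k,\ \ d_k\ge e^{-\ell},\ \ \Lambda\le s-2\ell,\ \ \Delta_k(\zeta,y_k)>C(s)\Big)\le e^{-\ell}.$$

**Proof of Part 1:** By (7), the conditional law of $\zeta_i$ given the earlier rounds is $P_i$. □

**Proof of Part 2:** Here $Z_i=1/\rho_i(\omega_i)$, which gives the value of $\Lambda$. Given everything drawn before $U_i$, the variable $-\ln Z_i$ has mean $\operatorname{kl}(r_i,p_i)$, and its negative part has mean at most $1$. Hence $\mathbf ES(\infty)=\mathbf E\Lambda$. □

**Proof of Part 3:** Let $Z_i^\infty$ be the factor from Part 2. Condition on everything drawn before $U_i$, and drop the index $i$. The mean of $Z^\infty/Z$ is at most
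$$\frac{q^2}r+\frac{r-q}r\cdot\frac{p(1-q)}{1-p}+(1-q).$$
This is at most $1$, since $p(1-q)/(1-p)\le q$. Therefore
$$P(A)\,\mathbf Ee^\Lambda=\mathbf E\prod_i(Z_i^\infty/Z_i)\le1.$$
So $\mathbf Ee^\Lambda\le e^L$, and Markov's inequality applies. □

**Proof of Part 4:** Under the same conditioning, $-\ln Z_i$ takes two values that differ by at most $\theta$. Its mean is $\operatorname{kl}(q_i,p_i)\le\operatorname{kl}(q_i(\theta),p_i)$. Apply the Hoeffding–Azuma inequality. □

**Proof of Part 5:** Let $\Gamma$ be the event $\{p_k<U_k\le q_k,\ d_k\ge e^{-\ell}\}$. For $\phi,\psi\ge0$, (7) and (8) give
$$\mathbf E\big[Z_i\phi(\zeta_i)\mid\text{rounds before }i\big]\le\int\phi\,dP_i,$$
$$\mathbf E\big[Z_k1_\Gamma\,\psi(\zeta_k,y_k)\mid\text{rounds before }k\big]\le e^\ell\iint\psi\,dP_k\,dP_k.$$
Integrate out rounds $m,m-1,\dots,1$ in turn, using the second inequality in round $k$ and the first in all other rounds. For measurable $\Phi\ge0$ on $\Omega\times\Omega_k$, we obtain
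$$\mathbf E\big[e^{-\Lambda}1_\Gamma\,\Phi(\zeta,y_k)\big]\le e^\ell\iint\Phi\,dP\,dP_k.$$
Take $\Phi$ to be the indicator of $\{\Delta_k>C(s)\}$. The probability in question is then at most $e^{s-2\ell}\cdot e^\ell\cdot e^{-s}=e^{-\ell}$. ■

### 4.2 A path from a typical point into $A$

Let $n=\lfloor L\rfloor$ and $J=n+2$. Put $\theta_j=j\sqrt{\ell/m}$ for $0\le j<J$, and $\theta_J=\infty$.

We pass from $\chi$ to $\omega$ in $J$ *stages*. In stage $j$ we raise the entries of the tilt vector from $\theta_{j-1}$ to $\theta_j$, one at a time. Let $\zeta^{j,k}$ and $\Lambda^{j,k}$ correspond to the tilt vector whose first $k$ entries are $\theta_j$ and whose other entries are $\theta_{j-1}$.

Call step $(j,k)$ a *move* if $q_k(\theta_{j-1})<U_k\le q_k(\theta_j)$. A move changes coordinate $k$ from $y_k$ to $x_k$, and all other steps leave the point unchanged. The *size* of the move is $\Delta_k(\zeta^{j,k},y_k)$. Thus $X(\omega)-X(\chi)$ is at most the sum of the sizes of all moves.

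**Lemma 4.2** *Outside an event of probability at most $\frac1{L+3}-e^{-\ell}$, all of the following hold.*

1. *Every move has size at most $C^*$.*
2. *If $s\in\{0,\dots,n\}$ and a stage $j<J$ contains a move of size greater than $C(s)$, then*
$$S(\theta_j)\ge s-2\ell-\theta_j\sqrt{m\ell/2}.$$
3. *For $0\le j<J$, at most $D(\theta_j)+\sqrt{m\ell/2}$ moves occur in stages $j+1,\dots,J$.*

**Proof:** We discard the following events, each of probability at most $e^{-\ell}$.

- For each $k$, the event that $p_k<U_k\le r_k$ and $d_k<e^{-\ell}$. The bound holds because, given the earlier rounds, $p_k<U_k\le r_k$ has probability $d_k$.
- For each $(j,k)$, the event in Part 3 of Lemma 4.1.
- For each $(j,k)$ with $j<J$, the event in Part 4 of Lemma 4.1, with $\theta=\theta_j$.
- For each $(j,k)$ and each of the $J$ values $s\in\{0,\dots,n,L+3\ell\}$, the event in Part 5 of Lemma 4.1.
- For each $0\le j<J$, the failure of the third assertion. The number of moves in question is $\sum_k1\{q_k(\theta_j)<U_k\le r_k\}$, so the Hoeffding–Azuma inequality applies.

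The number of discarded events is at most
$$m(J+1)^2+J\le2m(L+3)^2-1,$$
which gives the stated probability.

Outside these events, every move has $d_k\ge e^{-\ell}$. So for each listed $s$, a move of size greater than $C(s)$ has $\Lambda^{j,k}>s-2\ell$. For $s=L+3\ell$ this contradicts $\Lambda^{j,k}\le L+\ell$, which proves the first assertion. For $s\le n$, combining it with $\Lambda^{j,k}\le S(\theta_j)+\theta_j\sqrt{m\ell/2}$ proves the second. ■

### 4.3 The tail bound

**Proof of Part 1 of Theorem 1.7:** We first prove the crude estimate
$$\Pr\big(X>M+3C^*\sqrt{m\ell}\big)\le e^{-(L\wedge\ell)}.\tag{10}$$
Suppose that it fails, and run the construction with $A$ equal to the event in (10). Let $N_0$ be the total number of moves. By Lemma 2.1, Cauchy–Schwarz, and Part 2 of Lemma 4.1,
$$\mathbf EN_0=\mathbf E\sum_k(r_k-p_k)\le\sqrt{m\,\mathbf ES(\infty)/2}\le\sqrt{m\ell/2}.$$
Hence $\Pr(N_0>3\sqrt{m\ell})<1/4$. Also $\Pr(X(\chi)>M)\le1/2$, and the exceptional event of Lemma 4.2 has probability at most $1/4$. Some outcome avoids all three events. For that outcome $X(\omega)\le M+3C^*\sqrt{m\ell}$, contradicting $\omega\in A$.

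If $L\le\ell$, then (10) already proves the theorem. So let $L>\ell$, and suppose that
$$A=\big\{X>M+T(L)+8C^*\sqrt{m\ell}\big\}$$
has probability greater than $e^{-L}$. Run the construction with this $A$.

By Markov's inequality, $\Pr(S(\infty)>L+1)\le L/(L+1)$. We have $\frac L{L+1}+\frac1{L+3}<1$. Using (10) for $\chi$, we can therefore fix an outcome at which the conclusions of Lemma 4.2 hold, and at which
$$S(\infty)\le L+1,\qquad X(\chi)\le M+3C^*\sqrt{m\ell}.\tag{11}$$
The rest of the argument is deterministic.

Define
$$w_0=C(0),\qquad w_i=C(i)-C(i-1)\ \ (1\le i\le n),\qquad w_{n+1}=C^*-C(n).$$
These weights are nonnegative and sum to $C^*$. Let $N_0$ again count all moves. For $1\le i\le n+1$, let $N_i$ count the moves of size greater than $C(i-1)$. No move has size greater than $C^*$, so
$$X(\omega)-X(\chi)\le\sum_{i=0}^{n+1}w_iN_i.\tag{12}$$

We claim that for each $i$, either $N_i\le4\sqrt{m\ell}$, or there is a finite $\vartheta_i$, positive when $i\ge1$, such that
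$$N_i\le G(\vartheta_i)-\frac i{\vartheta_i}+4\sqrt{m\ell}.\tag{13}$$
For $i=0$, take $\vartheta_0=0$ and use Part 3 of Lemma 4.2.

Now let $i\ge1$ and $N_i>0$. Let $j$ be the first stage containing a move of size greater than $C(i-1)$. By Part 3 of Lemma 4.2,
$$N_i\le D(\theta_{j-1})+\sqrt{m\ell/2}.$$
If $j=J$, then (9) and (11) give $D(\theta_{J-1})\le(L+1)/\theta_{J-1}\le2\sqrt{m/\ell}$. In this case $N_i\le4\sqrt{m\ell}$.

If $j<J$, then $D(\theta_{j-1})\le D(\theta_j)+\frac14\sqrt{m\ell}$, because each $q_k$ has slope at most $1/4$. By (9), Part 2 of Lemma 4.2, and $\theta_j\ge\sqrt{\ell/m}$,
$$D(\theta_j)=G(\theta_j)-\frac{S(\theta_j)}{\theta_j}\le G(\theta_j)-\frac i{\theta_j}+(1+2\ell)\sqrt{m/\ell}+\sqrt{m\ell/2}.$$
The error terms add up to $(\frac94+\frac1\ell+\sqrt2)\sqrt{m\ell}$, which is at most $4\sqrt{m\ell}$ since $\ell>4$. This proves (13) with $\vartheta_i=\theta_j$.

Apply Lemma 2.2, with $R=(L+1)/m$ and $s_i=i$, to the indices that satisfy (13). Every term on the right side of that lemma is nonnegative, so we may restore the other indices there. We obtain
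$$\sum_iw_iN_i\le m\sup_p\sum_{i=0}^{n+1}w_i\left(q_p\Big(\frac{L+1}m\Big)-q_p\Big(\frac im\Big)\right)+4C^*\sqrt{m\ell}.$$
By Lemma 2.1, and since $n+1>L$, the first term is at most
$$m\sup_p\sum_{i=0}^nw_i\big(q_p(L/m)-q_p(i/m)\big)+C^*\sqrt{m/2}.$$
If $q_p(i/m)<q\le1$, then $m\operatorname{kl}(q,p)>i$. Hence
$$m\sum_{i=0}^nw_i\big(q_p(L/m)-q_p(i/m)\big)=m\int_p^{q_p(L/m)}\sum_{i=0}^nw_i1_{\{q>q_p(i/m)\}}\,dq\le T_p(L).$$
So (12) gives $X(\omega)-X(\chi)\le T(L)+5C^*\sqrt{m\ell}$. Together with (11), this contradicts $\omega\in A$. ■

### 4.4 The exponent

**Proof of Theorem 1.5:** Every $X$ under consideration has the difference profile
$$C(s)=\begin{cases}\lambda/m&\text{if }s\le Km,\\ b&\text{if }s>Km.\end{cases}$$
So does $-X$. By the Efron–Stein inequality, every median $M$ satisfies
$$(M-\mu)^2\le\frac m2\left(\frac{\lambda^2}{m^2}+b^2e^{-Km}\right)\longrightarrow0,$$
uniformly in $X$. Fix $R>0$ and take $L=Rm$. Then $\ell=O(\ln m)$. Also, $T(L)$ is the expression (1) with $mb$ in place of $\beta$, so $T(L)\to\tau^*(R)$.

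Suppose that $\tau^*(R)>\tau$. If $R\le K$ or $\beta<\infty$, then $C(L)\sqrt{m\ell}\to0$. Otherwise, choose $p<e^{-K}$, so that $q_p(R)>q_p(K)$. Then
$$T(L)-3C(L)\sqrt{m\ell}\ge mb\big(q_p(R)-q_p(K)-o(1)\big)\longrightarrow\infty.$$
In both cases, Part 2 of Theorem 1.7 gives $\pi_m\ge e^{-Rm}$ for large $m$. By Theorem 3.1, the examples are strongly difference-bounded by $(b,\lambda/m,e^{-Km})$.

Suppose instead that $\tau^*(R)<\tau$ and $R\ne K$. Since $\tau^*(R)$ is finite, either $R<K$ or $\beta<\infty$. So $C(L+3\ell)=O(1/m)$. Part 1 of Theorem 1.7, applied to $X$ and to $-X$, gives $\pi_m\le2e^{-Rm}$ for large $m$.

These two bounds identify the limit, for both classes, once we know that $\tau^*$ is strictly increasing where it is finite. Let $0<R<R'$ with $\tau^*(R')<\infty$. The bracket in (1) equals
$$\int_p^{q_p(R)}\kappa(\operatorname{kl}(q,p))\,dq,$$
where $\kappa=\lambda$ on $[0,K]$ and $\kappa=\beta$ on $(K,\infty)$. The bracket is continuous in $p$, and tends to $0$ as $p\to0$ or $p\to1$. So some $p$ maximizes it.

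If $q_p(R)<1$, the same $p$ gives a strictly larger value at $R'$. If $q_p(R)=1$, then $p\ge e^{-R}$, and we take $p'=e^{-R'}<p$. We have $q_{p'}(R')=1$, and $\operatorname{kl}(q,p')\ge\operatorname{kl}(q,p)$ for $q\ge p$. So $p'$ gives a strictly larger value at $R'$.

Finally, let $\beta=\infty$. Then $\tau^*(R)=\infty$ for $R>K$, and $\tau^*(R)=\lambda\max_p(q_p(R)-p)$ for $R\le K$. The last expression is strictly increasing on $(0,\infty)$, by the argument just given with $\beta=\lambda$. It is at least $\tau$ exactly when $\operatorname{kl}(p+\tau/\lambda,p)\le R$ for some $p$. Hence $\mathcal E(\tau)=\min\{K,I(\tau/\lambda)\}$. ■

## 5 The case when $\tau$ is small

We now prove Theorem 1.8. The key fact is that Hoeffding's lemma keeps its constant if pairs of values more than $c$ apart are ignored. The proof uses the mass-shifting argument of Motzkin and Straus [15].

Let $\psi_c(u)=u$ for $|u|\le c$, and $\psi_c(u)=0$ otherwise.

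**Lemma 5.1** *Let $\nu$ be a probability measure on $\mathbb R$, and let $\phi(y)=\int\psi_c(y-y')\,\nu(dy')$. Then $\int e^{h\phi}\,d\nu\le e^{h^2c^2/8}$ for all real $h$.*

**Proof:** Fix the function $f=e^{h\phi}$. For any probability measure $\pi$ on $\mathbb R$, put
$$B(\pi)=\iint f(y)\big[1-\ln f(y)+h\psi_c(y-y')\big]\,\pi(dy)\,\pi(dy').$$
Then $B(\nu)=\int f\,d\nu$. The integrand is bounded. So if $\nu_n$ is the empirical measure of $n$ independent samples from $\nu$, then $\mathbf EB(\nu_n)\to B(\nu)$. It is therefore enough to bound $B(\pi)$ for finitely supported $\pi$.

Suppose that two atoms of $\pi$ are more than $c$ apart. Then $\psi_c(y-y')=0$ whenever $y$ and $y'$ both belong to this pair of atoms. Consequently $B$ is an affine function of the mass transferred from one atom to the other. We can thus empty one of the two without decreasing $B$.

After finitely many such transfers, $\pi$ is supported in an interval of length $c$. Let $\bar y$ be its mean. The inequality $f(1-\ln f+v)\le e^v$ and Hoeffding's lemma give
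$$B(\pi)=\int f(y)\big[1-\ln f(y)+h(y-\bar y)\big]\,\pi(dy)\le\int e^{h(y-\bar y)}\,\pi(dy)\le e^{h^2c^2/8}.$$
■

**Theorem 5.2** *Let $X$ be integrable, and let $c_1,\dots,c_m\ge0$. There is a random variable $Y$ with $|Y|\le\sum_kc_k$ such that, for all real $h$,*
$$\mathbf Ee^{hY}\le\exp\Big(\frac{h^2}8\sum_kc_k^2\Big),\qquad\mathbf E|X-\mu-Y|\le\sum_k\mathbf E\big(\Delta_k1_{\{\Delta_k>c_k\}}\big).$$

**Proof:** Let $\mathcal F_k$ be generated by the first $k$ coordinates. Define
$$V_k(\omega)=\int\psi_{c_k}\big(X(\omega)-X(\omega^{k,\upsilon})\big)\,P_k(d\upsilon),\qquad Y_k=\mathbf E(V_k\mid\mathcal F_k),\qquad Y=\sum_kY_k.$$
Clearly $|Y_k|\le c_k$. Apply Lemma 5.1 with all coordinates except the $k$th held fixed. Together with Jensen's inequality, this gives
$$\mathbf E(e^{hY_k}\mid\mathcal F_{k-1})\le\mathbf E(e^{hV_k}\mid\mathcal F_{k-1})\le e^{h^2c_k^2/8}.$$
The bound on $\mathbf Ee^{hY}$ follows by iteration.

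If $\psi_{c_k}$ is replaced by the identity, then $Y_k$ becomes $\mathbf E(X\mid\mathcal F_k)-\mathbf E(X\mid\mathcal F_{k-1})$. These terms sum to $X-\mu$. The replacement changes $Y_k$ by at most $\mathbf E(\Delta_k1_{\{\Delta_k>c_k\}})$ in $L^1$. ■

**Proof of Theorem 1.8:** Use Theorem 5.2 with all $c_k=c$, and let $\epsilon=c/8$. If $\tau\le\epsilon$, the claimed bound exceeds $1$. Otherwise, Markov's inequality gives
$$\Pr(|X-\mu|\ge\tau)\le\Pr(|Y|\ge\tau-\epsilon)+\frac{8mb\delta}c.$$
The first term vanishes if $\tau>mc+\epsilon$. For $\epsilon<\tau\le mc+\epsilon$, the bound on $\mathbf Ee^{hY}$ gives
$$\Pr(|Y|\ge\tau-\epsilon)\le2\exp\left(-\frac{2(\tau-\epsilon)^2}{mc^2}\right)\le2\exp\left(\frac{4\tau\epsilon}{mc^2}\right)\exp\left(-\frac{2\tau^2}{mc^2}\right).$$
In this range $4\tau\epsilon/(mc^2)\le9/16<\ln2$. ■

## 6 Open questions

**Question 6.1** Theorem 1.5 determines $\pi_m$ only up to a factor $e^{o(m)}$. What is this factor, and how does it differ between the weak and strong conditions?

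**Question 6.2** Can $\sqrt{m\ell}$ be replaced by a constant multiple of $\sqrt m$ in Theorem 1.7, if the argument of $C$ may be shifted by $O(\ln m)$?

**Question 6.3** What replaces $T(L)$ when each coordinate has its own profile $C_k$? Lemma 2.2 treats all coordinates alike. With unequal profiles, the best order in which to change the coordinates may depend on the current likelihood ratio.

## References

[1] R. Ahlswede and Z. Zhang. Asymptotical isoperimetric problem. In *IEEE Information Theory and Communications Workshop*, 1999.

[2] N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis*, 8:411–436, 1998.

[3] V. Bentkus. On measure concentration for separately Lipschitz functions in product spaces. *Israel Journal of Mathematics*, 158:1–17, 2007.

[4] J. Birrell. A generalized McDiarmid inequality: non-uniform unbounded differences and sample reuse. arXiv:2610.17159, 2026.

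[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] R. Combes. An extension of McDiarmid's inequality. In *IEEE International Symposium on Information Theory*, 2024. arXiv:1511.05240.

[7] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[8] R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

[9] A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. In *ICML*, 2014.

[10] S. Kutin. Extensions to McDiarmid's inequality when differences are bounded with high probability. Technical report, Department of Computer Science, University of Chicago, 2002.

[11] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

[12] A. Maurer and M. Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. In *NeurIPS*, 2021.

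[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pages 148–188. Cambridge University Press, 1989.

[14] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

[15] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[17] A. Rakhlin, S. Mukherjee, and T. Poggio. Stability results in learning theory. *Analysis and Applications*, 3:397–417, 2005.

[18] E. Rio. On McDiarmid's concentration inequality. *Electronic Communications in Probability*, 18(44):1–11, 2013.

[19] I. Vajda. Note on discrimination information and variation. *IEEE Transactions on Information Theory*, 16:771–773, 1970.

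[20] L. Warnke. On the method of typical bounded differences. *Combinatorics, Probability and Computing*, 25:269–299, 2016.

[21] L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596, 2022.
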